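# Detecting Eroders among Planar Monotone Cellular Automata with Linearly Ordered States

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a cellular automaton on $\mathbf Z^2$ with states $0<1<\dots<m$ and a monotone rule that preserves the all-zero configuration. It is an eroder if every finite island of nonzero states eventually disappears. We give an algorithm that decides whether such an automaton is an eroder. This solves the planar case of Toom's problem on multi-level eroders, where decidability was open even for three states. The time complexity is $n^{2^{O(m)}}$, where $n$ is the size of the rule with its offsets written in unary. It is therefore polynomial for every fixed number of states. The algorithm works on a digraph with vector labels. It computes a nested family of cones from the cycles of this digraph and then tests the planes that support them.

## 1 Introduction

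The wiring of a regular array of identical cells can be described by a finite digraph with vector labels. Kosaraju and Sullivan [10] showed how to decide from this static digraph whether the array contains feedback. When it does, the next question is whether the feedback can keep a finite disturbance alive forever. An array that removes every finite disturbance is called an eroder. This property is undecidable for general rules [3], so the interest lies in monotone rules.

Toom [13] characterized the monotone eroders with two states in every dimension. He asked for a corresponding result when the states form a longer chain. Gal'perin [7] gave one in dimension one, and Gács and Törmä [6] treated the noisy one dimensional problem. The plane behaves differently. De Menezes and Toom [11] found a planar eroder with three states that needs quadratic time, and the three state case was studied further in [12]. Gács's survey [5] lists the characterization as open in all dimensions above one. It also records that decidability was unknown even for three states in the plane.

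Here we solve the planar problem for any number of linearly ordered states. Theorem 3.6 is a necessary and sufficient criterion. Theorem 6.2 turns it into an algorithm, which is polynomial when the number of states is fixed and offsets are unary.

Two notions from [10] shape the solution: the cone spanned by the cycles of a digraph, and its cut planes. Cycle cones confine each state of an island to within a bounded distance. Survival then depends on whether this bounded margin is gradually used up. We show that this can be tested one cut plane at a time, and that each test is a finite problem along a line.

Some other ideas are borrowed. For two states our cone is the one in Toom's criterion. Comparing first across a hyperplane and then within it follows the work on multi-dimensional energy games [9,2]. The final control of the error vector is Blackwell's approachability argument [1].

Section 2 sets up the digraph and a game on it. Section 3 states the criterion. Sections 4 and 5 prove its necessity and sufficiency. Section 6 gives the algorithm, and section 7 lists open problems.

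## 2 Labeled Digraph Framework

**Definition 2.1** An *automaton* consists of a finite set $N\subset\mathbf Z^2$ and a function $f:\{0,\dots,m\}^N\to\{0,\dots,m\}$. We require that $f$ is nondecreasing in each argument and that $f(0,\dots,0)=0$. Configurations evolve by $x_{t+1}(z)=f\big((x_t(z-a))_{a\in N}\big)$. An *island* is a configuration $x_0$ with finitely many nonzero sites. It is *immortal* if no $x_t$ is identically zero. The automaton is an *eroder* if it has no immortal island.

We write points of space-time as $p=(z,t)\in\mathbf R^3$. The *trace* of an island is the nested family of sets $S_v=\{(z,t):x_t(z)\ge v\}$, $1\le v\le m$.

**Definition 2.2** The *static digraph* has the *levels* $1,\dots,m$ as its vertices. We write $(w,s)$ for an edge to $w$ with label $s\in\mathbf Z^3$. The edges leaving a level are grouped into *clauses*. Level $v$ has one clause for each pattern $\pi$ with $f(\pi)<v$, namely
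$$\{(\pi(a)+1,\,(a,1)) : a\in N,\ \pi(a)<m\}.$$
Every level has at least one clause. Call $(w,s)$ *true at* $p$ if $p-s\in S_w$. By monotonicity, every integer point $p$ with $t(p)>0$ satisfies
$$p\in S_v\iff\text{every clause of $v$ has an edge that is true at $p$.}\tag{1}$$

Let $n$ be the length of the list of clauses, with labels in unary. This list is computable in polynomial time from the table of $f$ and the unary offsets. Let $L$ be the largest Euclidean length of a label. By a *cycle* we mean a simple cycle, and $T(\gamma)$ is the sum of the labels of a cycle $\gamma$. Every walk splits into cycles and fewer than $m$ other edges.

**Definition 2.3** A *position* is a pair $(v,p)$ of a level and a point of $\mathbf R^3$. In one *move*, Adam picks a clause of $v$, Eve picks an edge $(w,s)$ of that clause, and the position becomes $(w,p-s)$. Eve loses if the clause is empty. Between moves she may *raise* the level to any higher one. She can *force* a set of positions if she has a strategy under which every play reaches it. Strategies can be translated by any vector.

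**Theorem 2.4** *Suppose that, for some $R$, Eve can force $\|p\|\le R$ from positions with arbitrarily large $t$. Then the automaton is not an eroder.*

Proof: After increasing $R$ we may assume that $R$ and the starting points are integral. A play that follows Eve's strategy from a time above $R$ passes time $R$ within distance $R'=R+2RL$ of the origin. Start the automaton at time $R$ with state $m$ on the disc of radius $R'$. By (1) and induction on $t$, every position $(v,(z,t))$ with $t\ge R$ in such a play satisfies $x_t(z)\ge v$. So this island is immortal. ∎

We use two known results. The first is the positional determinacy of mean payoff games, with an empty clause counted as a loss for Eve.

**Theorem 2.5** ([4]) *Take a finite system of vertices and clauses with real edge weights. For each vertex $v$, exactly one of the following holds.*

*(a) Adam can fix one clause per vertex so that every cycle reachable from $v$ has weight $\le0$.*

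*(b) Eve can fix one edge per nonempty clause so that no empty clause is reachable from $v$ and every reachable cycle has weight $>0$.*

*One choice of edges serves for all $v$ satisfying (b). The same holds with $<0$ in (a) and $\ge0$ in (b).*

**Theorem 2.6** ([8]) *If a set is within bounded distance of each of finitely many polyhedral cones, then it is within bounded distance of their intersection.*

## 3 Cycle Cones and Cut Planes

The *top level* of an immortal island is the largest $b$ for which $S_b$ is infinite. The definitions below depend on a candidate value of $b$. Levels above $b$, and edges into them, are ignored from now on.

**Definition 3.1** Let $\ell\le b$. A *selection* $\sigma$ picks one clause for each level $v\le\ell$. Keep those edges of the selected clauses that end at levels $\le\ell$. Let $\mathrm{CSPAN}(\ell,\sigma)$ be the cone spanned by the vectors $T(\gamma)$, where $\gamma$ ranges over the cycles reachable from $\ell$ along these edges. Put $C_{b+1}=\{0\}$ and
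$$C_\ell=\bigcap_\sigma\big(\mathrm{CSPAN}(\ell,\sigma)+C_{\ell+1}\big).$$
These are rational polyhedral cones with $C_1\supseteq\dots\supseteq C_b$. All their nonzero points have $t>0$.

**Theorem 3.2** *For an immortal island with top level $b$, each $S_\ell$ is within bounded distance of $C_\ell$.*

Proof: Use downward induction, starting with the finite set $S_{b+1}$ (empty if $b=m$). Fix $\sigma$ and $p\in S_\ell$. Follow true edges of the selected clauses until the time is zero or the level exceeds $\ell$. The labels used sum to an element of $\mathrm{CSPAN}(\ell,\sigma)$ plus a bounded vector. The final point is within bounded distance of $C_{\ell+1}$. Now apply Theorem 2.6. ∎

**Definition 3.3** A ray from the origin is *special* if it is an extreme ray of some $C_\ell$ or passes through some $T(\gamma)$. The special rays cut each two dimensional face of each $C_\ell$ into relatively open *sectors*. Here a cone counts as a face of itself. A *cell* is a special ray or a sector. The *axis* of a special ray is the ray itself. The axis of a sector is the ray through the midpoint of its section at $t=1$.

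A level $\ell$ is *stable* if each of its clauses has an edge to a level $\le\ell$. A *marking* is a map $\lambda$ from cells to $\{0,\dots,b\}$ with the following property: whenever $\lambda(\omega)=\ell>0$, the level $\ell$ is stable and $\omega\subseteq C_\ell$.

**Definition 3.4** Let $u$ be a nonzero linear functional on $\mathbf R^3$. A level $v$ is *bound* if $u\le0$ on $C_v$, so that $u$ defines a cut plane of $C_v$. Otherwise $v$ is *free*. Free levels lie below bound levels. Let $F=C_v\cap\{u=0\}$ for the least bound level $v$, and let $F=\{0\}$ if no level is bound.

Suppose $F\ne\{0\}$. Choose a spatial coordinate $\xi$ such that $(u,\xi,t)$ are coordinates on $\mathbf R^3$. List the cells contained in $F$ as $\omega_1,\dots,\omega_r$, so that their axes have slopes $\xi/t$ equal to $c_1<\dots<c_r$. Rays and sectors alternate in this list, which begins and ends with a ray. The *offset* from the $j$th axis is $o_j=\xi-c_jt$.

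A *height function* $H$ gives each bound level a value in $\mathbf R\cup\{-\infty\}$ and each free level the value $+\infty$. If $H(v)$ is finite, the *slack* of an edge $(w,s)$ leaving $v$ is
$$H(w)-H(v)+u(s).$$
The edge is *tight* if its slack is zero.

Let $H,D$ be height functions and let $o$ be a linear functional. A *trap* for $(H,D,o)$ is a nonempty set $X$ of bound levels with $H>D$ on $X$, together with one clause for each level of $X$, such that with respect to $H$:

- no edge of these clauses has positive slack;
- each of their tight edges ends in $X$;
- every cycle $\gamma$ of these tight edges has $o(T(\gamma))<0$.

**Definition 3.5** A *profile* for $u$ and $\lambda$ consists of height functions $H_1,\dots,H_r$ and $D_0,\dots,D_r$ that satisfy the following conditions on the bound levels.

(P0) $H_j(v)$ is finite iff $v\le\lambda(\omega_j)$.

(P1) $D_0=D_r=-\infty$, and $D_{j-1},D_j\le H_j$.

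(P2) If $D_j(v)$ is finite, every clause of $v$ has an edge of nonnegative slack with respect to $D_j$.

(P3) There is no trap for $(H_j,D_j,o_j)$ or for $(H_j,D_{j-1},-o_j)$.

When $F=\{0\}$, a profile exists by convention.

Informally, $H_j(v)$ says how far level $v$ protrudes through the cut plane along the $j$th axis. The value $D_j(v)$ says the same between axes $j$ and $j+1$. A trap would let Adam push Eve off a high part of this surface.

**Theorem 3.6** *An automaton fails to be an eroder iff, for some $b$, one of the following holds.*

*(a) $C_b$ is three dimensional.*

*(b) Some marking takes the value $b$ and has a profile for every $u\ne0$.*

## 4 Profiles from an Immortal Island

The next theorem gives the necessity of the criterion.

**Theorem 4.1** *Suppose an immortal island has top level $b$ and $\dim C_b\le2$. Then some marking takes the value $b$ and has a profile for every $u\neq 0$. If $u$ is integral, the finite heights can be taken to be integers.*

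Proof: A sequence of points with $t\to\infty$ *tends to* a special ray if its distance from the ray is bounded. It tends to a sector if its distance from the sector is bounded and its distances from both boundary rays go to infinity. Let $\lambda(\omega)$ be the largest $v$ such that a sequence in $S_v$ tends to $\omega$, or $0$ if there is none.

*The marking.* Suppose $\lambda(\omega)=\ell>0$, and take such a sequence in $S_\ell$. Each clause of $\ell$ has an edge $(w,s)$ that is true at infinitely many terms. Shifting these terms by $-s$ shows that $w\le\ell$. So $\ell$ is stable.

If $\omega$ is a ray, then $\omega\subseteq C_\ell$ by Theorem 3.2. Suppose $\omega$ is a sector in a two dimensional face $F'$ of $C_k$. If $\ell\le k$, then $\omega\subseteq C_\ell$ trivially. If $\ell>k$, then $C_\ell\cap F'$ is a face of $C_\ell$, so it is spanned by special rays. The sequence stays within bounded distance of this face by Theorem 2.6, so the face contains $\omega$. Thus $\lambda$ is a marking.

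The infinite set $S_b$ lies within bounded distance of $C_b$, which is a finite union of cells. Hence some sequence in $S_b$ tends to a cell, and $\lambda$ takes the value $b$.

*The heights.* Fix $u$ with $F\ne\{0\}$. For bound $v$, the functional $u$ is bounded above on $S_v$ by Theorem 3.2. Let $H_j(v)$ be the supremum of $\limsup u(p_i)$ over all sequences in $S_v$ that tend to $\omega_j$. Then (P0) holds.

Each function $D_k$ is adjacent to exactly one ray $\omega_j$, with $k=j$ or $k=j-1$. Let $o$ be $o_j$ in the first case and $-o_j$ in the second. Take the supremum that defines $H_j(v)$, restricted to sequences with $o(p_i)\ge A$ for all $i$. Let $D_k(v)$ be its limit as $A\to\infty$. All finite heights are integers when $u$ is integral.

*Condition (P1).* Clearly $D_k\le H_j$ for the adjacent ray $\omega_j$. Suppose a sector lies on the other side of $D_k$ and $D_k(v)$ is finite. For each $A$, choose a point of $S_v$ with $o\ge A$ and $u\ge D_k(v)-1/A$, far enough along its sequence that $o/t<1/A$. These points tend to the sector, so the height of the sector is at least $D_k(v)$.

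Now let $k=0$ or $k=r$. Points of $S_v$ on which $u$ is bounded below are within bounded distance of $F$, by Theorem 2.6. Since $o\le0$ on $F$, the offset $o$ is bounded above on them. So $D_k(v)=-\infty$.

*Condition (P2).* Let $D_k(v)$ be finite and fix a clause of $v$. For each $A$, take a sequence as in the definition, with $o\ge A$ and $u\ge D_k(v)-1/A$. Some edge $(w,s)$ is true at infinitely many of its terms, and the same edge occurs for arbitrarily large $A$. Hence $D_k(w)\ge D_k(v)-u(s)$.

*Condition (P3).* Suppose $X$ is a trap for $(H,D,o)$, where $H=H_j$. Choose $\eta>0$ smaller than every $H(v)-D(v)$ with $v\in X$. Also require $2\eta$ to be smaller than the absolute value of every nonzero slack. For $v\in X$, call a point $p\in S_v$ *high* if $u(p)>H(v)-\eta$. There is a sequence of high points $p_i$ tending to $\omega_j$. From each $p_i$, walk along true edges of the clauses of the trap.

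Consider one step along an edge $(w,s)$ from a high point $p$. The level $w$ is bound, since the slack is not positive. Suppose that
$$u(p-s)<H(w)+\eta.\tag{2}$$
Then the slack exceeds $-2\eta$, so it is zero. Therefore $w\in X$ and $p-s$ is high.

First let $\omega_j$ be a ray. Fix a number $k$ of steps. By the definition of $H$, inequality (2) holds for all $k$ steps once $i$ is large. Each cycle of the walk increases the offset $o$ of the current point by at least a positive constant. So for every $A$, a large enough $k$ gives a sequence of high points that tends to $\omega_j$ and has $o\ge A$. Some $w\in X$ occurs for arbitrarily large $A$. Then $D(w)\ge H(w)-\eta$, a contradiction.

Next let $\omega_j$ be a sector. By symmetry assume $D=D_{j-1}$ and $o=-o_j$. Put $a=o_{j-1}$ and $a'=-o_{j+1}$. Both go to infinity along $p_i$, and $t$ is a positive multiple of $a+a'$. By the definition of $H$, there is an $A_0$ such that (2) holds at every high point with $a,a'\ge A_0$.

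A cycle $\gamma$ of tight edges has $u(T(\gamma))=0$, and in the trap its slope exceeds $c_j$. No special ray lies inside the sector, so this slope is at least $c_{j+1}$. Thus each cycle of the walk decreases $a$ by at least a positive constant and does not decrease $a'$.

Given $A\ge A_0$, stop the walk just before $a$ first drops below $A$. The stopping points are high, they have $A\le a\le A+O(1)$, and $a'\to\infty$ along them. So they tend to the ray $\omega_{j-1}$. Again $D(w)\ge H(w)-\eta$ for some $w\in X$, a contradiction. ∎

## 5 Immortal Islands from Profiles

Assume that (a) or (b) of Theorem 3.6 holds. In case (a), take $\lambda=0$, which has the profile $-\infty$ for every $u$. Otherwise take the marking from (b), and let $y$ be the axis of a cell marked $b$. Let $A_v$ be the cone spanned by the axes of the cells with $\lambda\ge v$.

Eve will write her point as a point of a cone plus an error. We first show that a profile lets her control one component of the error.

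**Theorem 5.1** *Let $\omega_j$ be a cell of a profile for $u$, and suppose that $\ell=\lambda(\omega_j)$ is a bound level. For every $\rho$ there is an $M$ with the following property. From $(\ell,x)$, where $x$ is any point of the axis of $\omega_j$, Eve can force a position $(w,x'+e)$ with $w\le\ell$, $x'\in A_w$ and $\|e\|\le M$, such that $u(e)\le-\rho$, or $w$ is free, or $x'\in A_{\ell+1}$.*

Proof: Take a triple $(H,D,o)$ from (P3), and let $U$ be the set of bound levels with $H>D$. Call an edge leaving a level of $U$ an *exit* if it has positive slack, or if it is tight and ends outside $U$. Replace each clause that contains an exit by a loop of weight zero. In the other clauses keep only the tight edges, with weights $o(s)$.

Apply the second form of Theorem 2.5. If Adam won from some level, the levels reachable from it would form a trap. So in every clause Eve can choose an exit or a tight edge inside $U$, in such a way that the latter edges form no negative cycle. Shortest path distances give a function $\varphi$ on $U$ with $\varphi(v)-o(s)\le\varphi(w)$ on these edges. Let $K$ bound all the numbers $|o_k(s)|$. Add a constant to make $\varphi\ge K$.

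For bound $v$, say that $(v,p)$ is *on the surface* if one of the following holds.

(i) $u(p)=D_k(v)$ and $c_kt\le\xi\le c_{k+1}t$, for some $0<k<r$.

(ii) For one of the triples, $v\in U$, $u(p)=H(v)$ and $0\le o(p)\le\varphi(v)$.

By (P0) and (P1), such a point with $t\ge 0$ is within bounded distance of $A_v\cap\{u=0\}$. Below we assume that $t$ exceeds a large constant $t_0$, so that the strips in (ii) around different axes are far apart. Then
$$u(p)=H_k(v)\ \text{ and }\ |o_k(p)|\le K\quad\text{imply that $(v,p)$ is on the surface.}\tag{3}$$
Indeed, use the triple on the side of the axis where $p$ lies. Then (ii) holds if $v\in U$, and (i) holds otherwise.

From the surface, Eve answers a clause by (P2) in case (i) and by her chosen edge in case (ii). Suppose the new level $w$ is bound. We claim that the new position is on the surface or can be *lifted* to it. A lift is a bounded displacement that keeps $t$ fixed and increases $u$ by at least a positive constant.

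In case (i), the new value of $u$ is at most $D_k(w)$. If the point is still between the two axes, lift it to height $D_k(w)$ if necessary. If it has crossed an axis, use (P1) and (3), again lifting if necessary.

In case (ii), an edge of positive slack is followed by a lift to height $H(w)$ and offset zero. After a tight edge, the position satisfies (3) if $o<0$. If $o\ge0$, it satisfies (ii) when $w\in U$ and (i) when $w\notin U$. The increases in $u$ come from a finite set of positive numbers, so the claim holds.

Eve now plays from a virtual point on the surface. Initially it differs from $x$ only in having height $H_j(\ell)$. Moves change both the real and the virtual point, while lifts change only the virtual one. The height of the virtual point stays bounded. So after a number of lifts depending on $\rho$ but not on $x$, the real point has $u\le-\rho$, and she stops with the first outcome. Until then the two points are a bounded distance apart.

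She stops earlier in three situations. If a move reaches a free level, she has the second outcome. If her answer to some clause would lead to a level $w>\ell$, the current point is already within bounded distance of $A_w\subseteq A_{\ell+1}$. If $t\le t_0$, it is within bounded distance of $0\in A_{\ell+1}$. The last two situations give the third outcome. ∎

The cones $A_v$ may be too small for Eve, and the cones $C_v$ may have boundary points that she cannot hold. We work with cones between them.

**Definition 5.2** A *frame* is a sequence of cones $P_1\supseteq\dots\supseteq P_b\supseteq P_{b+1}=\{0\}$. Each $P_\ell$ is spanned by $P_{\ell+1}$ and finitely many rays of $C_\ell$, the *generators of level $\ell$*. These include the axes of all cells marked $\ell$. Every other generator $g$ is of one of two kinds.

- *Inner:* $g$ passes through the interior of $\mathrm{CSPAN}(\ell,\sigma)+P_{\ell+1}$ for every $\sigma$.
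- *Sliding:* $C_\ell$ is two dimensional, $g$ lies strictly between $y$ and an extreme ray $q$ of $C_\ell$, and $C_{\ell+1}$ lies on the same side of $g$ as $y$.

The frame is *$\delta$-close* if, for every $\ell\le b$, the sections of $P_\ell$ and $C_\ell$ at $t=1$ are within Hausdorff distance $\delta$.

Such frames exist for every $\delta>0$, by downward induction on $\ell$. If $C_\ell$ is a ray, it equals $y$. If $C_\ell$ is two dimensional, each of its extreme rays equals $y$, or lies in $C_{\ell+1}$, or is a limit of sliding generators. If $C_\ell$ is three dimensional, first choose finitely many interior rays that span a $\delta$-approximation of it. They are inner generators once $P_{\ell+1}$ is close enough to $C_{\ell+1}$, and the induction hypothesis provides this.

If $\ell$ is not stable, some $\mathrm{CSPAN}(\ell,\sigma)$ is $\{0\}$, and so $C_\ell=C_{\ell+1}$. Level $\ell$ then has no axes and no sliding generators, and its inner generators lie in $P_{\ell+1}$. Therefore
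$$P_\ell\ne P_{\ell+1}\quad\text{implies that $\ell$ is stable.}\tag{4}$$

**Definition 5.3** A generator $g$ of level $\ell$ is *$(u,\rho,\kappa)$-safe* if there is an $M$ such that, for every $x\in g$, Eve can force from $(\ell,x)$ a position $(w,x'+e)$ with $w\le\ell$, $\|e\|\le M$ and one of two outcomes:

- a *gain*: $x'\in P_w$ and $u(e)\le-\rho$;
- a *promotion*: $x'\in P_{\ell+1}$ and $u(e)\le\kappa$.

The constant $M$ may depend on everything except $x$.

**Theorem 5.4** *For every $\rho>0$ there are $\kappa,\delta>0$ such that, in every $\delta$-close frame, every generator is $(u,\rho,\kappa)$-safe for every unit $u$.*

Proof: Suppose $u$ is positive at some $d\in P_w$. Then any bounded error at level $w$ can be turned into a gain without moving: add a large multiple of $d$ to the cone point and subtract it from the error.

Suppose $u<0$ on $g$. Transfer a piece of $x$ with $u$-value $-\rho$ into the error. If $x$ is too short for this, transfer all of it. The result is a gain or a promotion.

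So we need only consider the case
$$u\le0\text{ on }P_\ell\quad\text{and}\quad u=0\text{ on }g.\tag{5}$$

*Inner generators.* For each $\sigma$, the functional $u$ vanishes at an interior point of $\mathrm{CSPAN}(\ell,\sigma)+P_{\ell+1}$. So it is positive somewhere on this cone. By (5), it is positive somewhere on $\mathrm{CSPAN}(\ell,\sigma)$. By Theorem 2.5, Eve can stay at levels $\le\ell$ with $u(T(\gamma))>0$ on every cycle. After a bounded number of moves she has a gain with $x'=x$.

*Axes.* There are finitely many, so fix one, say $g$ of level $\ell$. If the assertion fails for $g$, there are $(1/i)$-close frames $P^i$ and unit functionals $u_i\to u$ such that $g$ is not $(u_i,\rho,i)$-safe in $P^i$. Each $u_i$ satisfies (5). Hence $u\le0$ on $C_\ell$ and $u=0$ on $g$. It follows that $\ell$ is bound for $u$ and that the cell of $g$ lies in $F$.

Apply Theorem 5.1 to $u$ and $\rho+1$. Its constant $M$ is independent of $i$, and $A_w\subseteq P^i_w$. Let $i$ be large. The first outcome has $u_i(e)\le-\rho$, so it is a gain. In the second outcome $u_i$ is positive somewhere on $P^i_w$, which also gives a gain. The third outcome is a promotion with $u_i(e)\le M\le i$. This is a contradiction.

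*Sliding generators.* Identify $g,y,q$ with their points at $t=1$. Choose a functional $o$ with $o(g)=0$ and $o(y)=-1$. Then $o(q)>0$, and $o\le0$ on $C_{\ell+1}$. By (5), $u$ equals $|u(y)|\,o$ on the plane of $C_\ell$. Recall that $q\in\mathrm{CSPAN}(\ell,\sigma)+C_{\ell+1}$ for every $\sigma$. So if $u(y)<0$, then $u$ is positive somewhere on each $\mathrm{CSPAN}(\ell,\sigma)$, and Eve gains as for an inner generator.

Otherwise $u$ vanishes on the plane of $C_\ell$. The same argument then applies to $u+\varepsilon o$ for every $\varepsilon>0$. Taking $\varepsilon$ small, Eve can stay at levels $\le\ell$ so that every cycle sum has $u>0$, or has $u=0$ and $o>0$.

Write the orthogonal projection of a vector onto that plane as $\alpha g+\beta y$. A cycle sum of the second kind has $\beta<0$, and it has $\alpha>0$ because $t>0$. Eve stops as soon as her point has $u\le-\rho$ or $\alpha\le0$. Before then only boundedly many cycles of the first kind occur. So she does stop, and her final point has $\alpha,\beta\ge-O(1)$ and $-\rho-L\le u\le mL$.

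If $u\le-\rho$, this is a gain, since $g,y\in P_\ell$. Otherwise the point is within bounded distance of the ray $y$, with $u(e)\le mL$. For $\ell<b$ this is a promotion. For $\ell=b$ she raises the level to $b$ and continues with the strategy for the axis $y$, using $\rho+mL$ in place of $\rho$. ∎

**Theorem 5.5** *There is a frame with $P_b\ne\{0\}$ and a constant $M$ with the following property. For every unit $u$ and every $(v,x)$ with $x\in P_v$, Eve can force a position $(w,x'+e)$ with $x'\in P_w$ and $\|e\|\le M$, such that $u(e)\le-1/2$ or $x'=0$.*

Proof: For $k=1,\dots,3b$, put $\rho_k=1+\kappa_1+\dots+\kappa_{k-1}$, and let $\kappa_k,\delta_k$ be given by Theorem 5.4 for $\rho_k$. Fix a frame that is $\delta_k$-close for all $k$.

Fix $u$. Eve treats the levels $\ell=v,\dots,b$ in order. When she starts on $\ell$, her level is at most $\ell$ and her cone point is in $P_\ell$. By Carathéodory's theorem, this point is the sum of a point of $P_{\ell+1}$ and at most three points on generators of level $\ell$.

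She takes these generator terms in turn. For each one she raises her level to $\ell$ and plays its safe strategy, translated by the other terms and by the error so far. The $k$th such play overall uses $\rho_k$ and $\kappa_k$.

A promotion replaces the term by a point of $P_{\ell+1}$, and she continues. After a gain at level $w\le\ell$ she stops. The other terms lie in $P_\ell\subseteq P_w$, and the total error has $u\le-1$ by the choice of $\rho_k$. If no gain occurs, the cone point ends in $P_{b+1}=\{0\}$.

The total error is bounded by some $M_u\ge1$. The same strategy works, with $-1/2$ in place of $-1$, for every functional within $1/(2M_u)$ of $u$. Compactness of the unit sphere gives a single $M$. ∎

Proof of Theorem 3.6: Necessity is Theorem 4.1. For sufficiency, use the frame of Theorem 5.5 and start at $(b,x)$ for any $x\in P_b$. Eve maintains a representation $(v,x+E)$ of her position, with $x\in P_v$ and initially $E=0$. While $x\ne0$ she acts as follows.

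If $\|E\|<M^2+1$, she raises her level to the largest $\ell$ with $x\in P_\ell$. By (4), she can make one move to a level $\le\ell$. She keeps $x$ and subtracts the label from $E$.

If $\|E\|\ge M^2+1$, she applies Theorem 5.5 with $u(e)=E\cdot e/\|E\|$. Either the cone point becomes $0$, or the new error satisfies
$$\|E+e\|^2\le\|E\|^2-\|E\|+M^2\le\|E\|^2-1.$$

Thus $\|E\|\le R:=M^2+1+L+M$ after every step. Steps of the second kind cannot follow one another forever. Each step of the first kind lowers the time by one, and the time is at least $-R$. So the process ends with $x=0$, at a point of norm at most $R$. Theorem 2.4 completes the proof. ∎

## 6 Detecting Eroders in Two Dimensions

Let every special ray contain a nonzero integer vector with entries at most $\Gamma$ in absolute value. Let $\mathcal U$ be the set of nonzero integral functionals with coefficients at most $6\Gamma^2$ in absolute value.

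**Theorem 6.1** *If a marking has a profile for every $u\in\mathcal U$, then it has one for every $u'\ne0$.*

Proof: If $u'$ vanishes on two special rays, it is a positive multiple of a member of $\mathcal U$, and we scale the profile. Otherwise we may assume that $F$ is a special ray $q$ and that $u'$ vanishes on no other special ray. By Cramer's rule, some $u\in\mathcal U$ has the same sign as $u'$ on every special ray. It has the same bound levels and the same $F$.

Take the profile for $u$. Each clause of a bound level $v\le\lambda(q)$ has an edge of nonnegative slack, since otherwise $\{v\}$ would be a trap. Choose one such edge per clause. Cycles of chosen edges have $u(T(\gamma))\ge0$, and hence $u'(T(\gamma))\ge0$. Shortest path distances now give finite heights on these levels for which the chosen edges have nonnegative slack with respect to $u'$.

In a trap for the new heights, the chosen edges would be tight and would contain a cycle $\gamma$. Then $u'(T(\gamma))=0$, so $T(\gamma)\in q$ and its offset is zero. This contradicts the definition of a trap. ∎

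For $u\in\mathcal U$ with $F\neq\{0\}$, let $K=\max|u(s)|$ over all labels, and let $B=2rm(K+1)$. Suppose $u$ has an integral profile. Sort its finite heights, shrink every gap larger than $K+1$ to $K+1$, and shift the maximum to zero. This preserves all comparisons of heights and the signs of all slacks. So there is an integral profile with finite heights in $[-B,0]$.

Call a finite entry $D_j(v)$ *faulty* if it violates (P1) or (P2). Call a finite entry $H_j(v)$ faulty if $v$ belongs to a trap forbidden by (P3).

Algorithm HEIGHTS($u,\lambda$)

```
1. H_j(v) := 0 IF v <= lambda(omega_j), ELSE -infinity
2. D_j(v) := 0 IF 0 < j < r, ELSE -infinity
3. WHILE some entry is faulty DO
4.    decrease it by 1; IF it is below -B THEN set it to -infinity
5. END WHILE
6. RETURN H, D
```

Algorithm ERODE

Input: The clauses of an automaton.
Output: Yes, if the automaton is an eroder; No, otherwise.

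```
1. FOR b := 1 TO m DO
2.    compute the cones C_b,...,C_1, the cells and the set U
3.    IF C_b is three dimensional THEN RETURN No
4.    FOR EACH cell omega, lambda(omega) := the largest l
         with omega contained in C_l, or 0 if there is none
5.    REPEAT
6.       IF some lambda(omega) is an unstable level THEN decrease it by 1
7.       FOR EACH u in U with F nonzero DO
8.          CALL HEIGHTS(u, lambda)
9.          IF H_j(v) = -infinity for some j and some bound
               v <= lambda(omega_j) THEN decrease lambda(omega_j) by 1
10.      END FOR EACH
11.   UNTIL lambda is unchanged
12.   IF lambda takes the value b THEN RETURN No
13. END FOR
14. RETURN Yes
```

**Theorem 6.2** *Algorithm ERODE correctly decides whether a monotone automaton on $\mathbf Z^2$ with states $0<\dots<m$ and $f(0,\dots,0)=0$ is an eroder. Its time complexity is $n^{2^{O(m)}}$, where $n$ is the length of the list of clauses with unary labels.*

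Proof: At line 12, $\lambda$ is a marking and HEIGHTS has produced a profile for every $u\in\mathcal U$. So an answer of No is correct, by Theorems 6.1 and 3.6.

Conversely, suppose an immortal island has top level $b$ and $\dim C_b\le2$. Let $\lambda^*$ be the marking of Theorem 4.1. We show that $\lambda\ge\lambda^*$ throughout the iteration for $b$, so that the answer is No. This holds after line 4, and line 6 preserves it.

For $u\in\mathcal U$, let $(H^*,D^*)$ be an integral profile for $\lambda^*$ with finite heights in $[-B,0]$. HEIGHTS starts with $(H,D)\ge(H^*,D^*)$. This inequality persists provided that an entry equal to its starred value is never faulty.

If $D_j(v)=D_j^*(v)$, conditions (P1) and (P2) for this entry follow from the starred ones. Suppose $H_j(v)=H_j^*(v)$ and $v$ lies in a trap $X$. Let $X^*$ be the part of $X$ on which $H_j=H_j^*$. On edges leaving $X^*$, the starred slack is at most the current slack. So an edge of the trap's clauses that leaves $X^*$ and is tight for $H_j^*$ is also tight for $H_j$, and it ends in $X^*$. Since $D^*\le D$, the set $X^*$ is a trap for the starred profile, which is impossible.

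Thus the output of HEIGHTS dominates $(H^*,D^*)$. Line 9 therefore applies only when $\lambda(\omega_j)>\lambda^*(\omega_j)$, as required.

It remains to bound the time. There are $n^{O(m)}$ selections and cycles, and cycle sums have entries at most $n^2$. Suppose the cycle sums and a set of integer vectors spanning $C_{\ell+1}$ have entries at most $\Delta$. Each cone $\mathrm{CSPAN}(\ell,\sigma)+C_{\ell+1}$ is defined by inequalities whose normals are cross products of these vectors and coordinate vectors. The extreme rays of $C_\ell$ are spanned by cross products of two such normals, which have entries at most $8\Delta^4$. Hence we may take $\Gamma=n^{2^{O(m)}}$.

The number of cells, the size of $\mathcal U$ and the bound $B$ are polynomial in $\Gamma$ and $n$. So is the total number of iterations. Traps are found in $n^{O(m)}$ steps by trying all sets of levels and all choices of clauses. ∎

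## 7 Conclusions and Open Problems

The linear order on the states lets Eve raise her level and treat the terms of a sum one at a time. Planarity makes the section of a cut plane a line, so that finitely many heights describe it. We make no claim about partially ordered states, higher dimensions or noisy automata.

Three questions remain. What is the exact complexity when the number of states is part of the input? Can the growth of the erosion time be computed from the order in which ERODE lowers its marking? Is the eroder property decidable for three states in every dimension?
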